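\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Extremum Seeking Nonovershooting Control: An Elementary Proof and the Sharp High-Frequency Overshoot Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Lu, Lyu, Mo, Hong and Yu on approximately nonovershooting tracking for strict-feedback systems with unknown control direction. The control gain is locally Lipschitz and bounded away from zero, and the dither frequency is sufficiently high for the given bounded set of initial errors. We compute the change of the error over one dither period and sum a geometric series. No averaging theorem is used. The stability and tracking assertions are obtained with their original constants. The overshoot constant in the original statement is false for some admissible gains. We prove the overshoot assertion with the smallest constant valid for the whole class of designs in the high-frequency limit, which recovers the original bound for every choice of gains for which it is true.
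\end{abstract}

\section{Introduction}
In many tracking tasks the reference is also a limit that the output should not cross, as when a tool approaches a surface. For strict-feedback systems, Krsti\'c and Bement \cite{KB} met this requirement by a backstepping design in which each error variable drives the preceding one with a positive sign. They also made the overshoot arbitrarily small in the presence of disturbances. Their controller uses the sign of the control gain.

When this sign is unknown, a Nussbaum gain \cite{Nussbaum} can restore stability, though possibly with large transients. Scheinker and Krsti\'c \cite{SK} instead applied extremum seeking (ES) to a control Lyapunov function. Recently, Lu, Lyu, Mo, Hong and Yu \cite{Lu} combined ES with the coordinates of \cite{KB}. Their main result \cite[Theorem~1]{Lu} asserts practical stability, a small ultimate tracking error and a small overshoot.

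The proof in \cite{Lu}, which is the only one we know, has several layers. An approximation theorem \cite{Gurvits,SK} relates the closed loop to a Lie bracket system on finite time intervals. A three-part argument in the manner of \cite{MA} transfers stability from one system to the other. The Lie bracket system is then studied by a Lyapunov function and by repeated variation of constants. A finite-time approximation does not by itself bound the overshoot for all time, so this route needs a further transfer step as well.

More direct analyses exist for other ES schemes. Mazenc, Malisoff and Fridman \cite{MMF} treat linear time-varying plants by a change of variables. Closest to our argument is the work of Grushkovskaya, Zuyev and Ebenbauer \cite{GZE}, who expand the solution in a Volterra series and show that a $C^2$ cost decreases from one dither period to the next. We borrow their idea of sampling once per period. The series is unnecessary here, because the input enters a single equation through a gain by which one can divide. Our contributions are the following.
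\begin{itemize}
\item For the controller and gain conditions of \cite{Lu}, and a locally Lipschitz control gain bounded away from zero, we prove the stability, tracking and overshoot assertions by elementary calculus (Theorem~1). One lemma replaces both the approximation theorem and the stability transfer, and the estimates hold directly on the infinite horizon. No external result beyond the existence and continuation of solutions is needed.
\item We correct the overshoot constant of \cite{Lu}. The corrected constant cannot be lowered in the high-frequency limit, for any admissible gains (Theorem~2). This determines exactly when the original constant is valid.
\end{itemize}

\noindent
\textbf{Notation.} We write $|\cdot|$ for the Euclidean norm, $e_n$ for the last unit vector of $\R^n$, and $[r]_+=\max\{r,0\}$. Class $K_\infty$ consists of the increasing homeomorphisms of $[0,\infty)$. Empty products equal $1$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to the limit $\omega\to\infty$ of the dither frequency, with the plant, the reference and all other design choices fixed. They are \emph{uniform} in the initial time, in the current time, and in the initial error within a given ball.

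\section{Problem Formulation and Preliminaries}

\subsection{Problem Formulation}
The plant is
\begin{align}
\dot x_i&=x_{i+1}+\psi_i(x_1,\dots,x_i),\quad i=1,\dots,n-1\nonumber\\
\dot x_n&=g(x)u+\psi_n(x)\label{sys}
\end{align}
with state $x\in\R^n$, input $u\in\R$ and output $x_1$. The known functions $\psi_i$ are continuous and $n-1$ times differentiable. Neither the size nor the sign of $g$ is known. Given a reference $y_r$, the goal is to keep all signals bounded while making $\limsup_{t\to\infty}|x_1-y_r|$ and $\sup_{t\ge0}[x_1-y_r]_+$ small.

\medskip\noindent
\textbf{Assumption 1.} The reference is smooth, and $y_r,\dot y_r,\dots,y_r^{(n)}$ are bounded and available to the controller.

\medskip\noindent
\textbf{Assumption 2.} The function $g$ is locally Lipschitz, and $g(x)^2\ge\xi_1>0$ for all $x$.

\medskip\noindent
\textbf{Remark 1.} No regularity of $g$ is listed among the assumptions of \cite{Lu}, but the approximation theorem applied there is stated for smooth vector fields. Assumption~2 asks for less. We do not need uniqueness of solutions, since our estimates apply to every maximal solution. \hfill$\blacksquare$

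\subsection{Practical Stability and a Scalar Recursion}
Let $h$ be the state of a system that depends on $\omega$. We use the stability notion of \cite[Definition~2]{Lu}, which is taken from \cite{SK2}.

\medskip\noindent
\textbf{Definition 1.} The origin is \emph{semiglobally practically uniformly ultimately bounded} (SPUUB) with bound $\delta>0$ if the following three properties hold. In each, the implication is required for all $t_0$ and for all $\omega$ above a threshold that may depend on $r_1,r_2$.
\begin{itemize}
\item \emph{Stability.} Each $r_2>\delta$ admits $r_1>\delta$ such that $|h(t_0)|<r_1$ implies $|h(t)|<r_2$ for $t\ge t_0$.
\item \emph{Boundedness.} Each $r_1>0$ admits $r_2>\delta$ for which the same implication holds.
\item \emph{Attractivity.} Each pair $r_1,r_2>\delta$ admits $t_f>0$ such that $|h(t_0)|<r_1$ implies $|h(t)|<r_2$ for $t\ge t_0+t_f$.
\end{itemize}

We pass from one period to all time by a geometric series. Let $T>0$, $0<\nu T\le1$ and $\varepsilon\ge0$. If real numbers $E_j$ satisfy $E_{j+1}\le(1-\nu T)E_j+\varepsilon T$ for $0\le j<k$, then
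\begin{align}\label{geo}
E_k\le e^{-\nu kT}[E_0]_++\varepsilon/\nu .
\end{align}

\section{Main Results}
We recall the controller and compute its effect over one period. We then prove the main theorem, show that its overshoot constant is sharp, and finally drop the sign condition on the initial error.

Following \cite{KB,Lu}, set $\alpha_0=0$ and
\begin{align*}
h_i&=x_i-\alpha_{i-1}-y_r^{(i-1)},&& i=1,\dots,n\\
\alpha_i&=-c_ih_i-\psi_i+\dot\alpha_{i-1},&& i=1,\dots,n-1.
\end{align*}
Here $\dot\alpha_{i-1}$ is the derivative along (\ref{sys}), written as a function of $x_1,\dots,x_i$ and $y_r,\dots,y_r^{(i-1)}$. Solving successively for $x_1,\dots,x_n$ shows that a bound on $h$ gives a bound on $x$, uniformly in time. With $\Psi=\psi_n-\dot\alpha_{n-1}-y_r^{(n)}$, the errors obey
\begin{align}\label{err}
\dot h_i=-c_ih_i+h_{i+1}\ \ (i<n),\qquad \dot h_n=g(x)u+\Psi .
\end{align}
The design of \cite{Lu} starts from $\eta_1\in K_\infty$ and $\sigma_1>0$ such that
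\begin{align}\label{q}
|\Psi|\le q(|h|),\qquad q(r)=\eta_1(r)+\sigma_1 .
\end{align}
It applies the input
\begin{align}\label{u}
u=\sqrt\omega\,[\beta\cos\omega t-\lambda V(h)\sin\omega t]
\end{align}
where
\begin{align*}
V(h)=\int_0^{|h|}r\eta_2(r)\,dr,\qquad \eta_2=c_n+\kappa_nq+\kappa_nq^2 .
\end{align*}
Note that $V$ is $C^1$, with $\nabla V(h)=\eta_2(|h|)h$. Let $T=2\pi/\omega$ be the dither period.

\medskip\noindent
\textbf{Lemma 1.} Let Assumptions 1, 2 and (\ref{q}) hold, and fix $R>0$. For large $\omega$, each solution of (\ref{sys}), (\ref{u}) with $|h(s)|\le R$ exists on $[s,s+T]$ and satisfies $h(t)=h(s)+O(T^{1/2})$ there. Writing $h=h(s)$ and $h^+=h(s+T)$, we have
\begin{align}
h_i^+&=h_i+T(-c_ih_i+h_{i+1})+o(T),\quad i<n\label{stepi}\\
h_n^+&=h_n+T(-\mu h_n+\theta)+o(T).\label{stepn}
\end{align}
Here $\mu=\frac12\lambda\beta g(x(s))^2\eta_2(|h|)$, and $\theta$ is the mean of $\Psi$ over $[s,s+T]$, so that $|\theta|\le q(|h|)+o(1)$.

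\smallskip\noindent
\textbf{Proof.} While $|h(t)|\le R+1$, both $u$ and $\dot h_n$ are $O(T^{-1/2})$. The derivatives $\dot h_i$, $\dot x_i$ for $i<n$ and $\dot x_n-\dot h_n=\psi_n-\Psi$ are $O(1)$. For small $T$ the solution therefore stays in this ball throughout $[s,s+T]$. With $v(t)=h_n(t)-h_n(s)=O(T^{1/2})$, we get
\begin{align}
h(t)&=h(s)+v(t)e_n+O(T)\nonumber\\
x(t)&=x(s)+v(t)e_n+O(T).\label{line}
\end{align}
Integrating (\ref{err}) gives (\ref{stepi}), and the continuity of $q$ gives the bound on $\theta$.

Next we integrate the input. The first term of (\ref{u}) has integral zero. Integrating the second by parts yields
\begin{align*}
\int_s^{s+T}u\,dt=-\lambda\int_s^{s+T}\frac{\dot V}{\sqrt\omega}\,(\cos\omega t-\cos\omega s)\,dt
\end{align*}
because the last factor vanishes at both ends. Let $g_0$, $V_0$ and $p_0$ be the values of $g$, $V$ and $\eta_2(|h|)h_n$ at time $s$. By (\ref{err}) and uniform continuity on compact sets,
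\begin{align*}
\dot V/\sqrt\omega=p_0g_0(\beta\cos\omega t-\lambda V_0\sin\omega t)+o(1).
\end{align*}
Among the resulting trigonometric terms, only $\cos^2\omega t$ has a nonzero mean. Hence
\begin{align}\label{meanu}
\int_s^{s+T}u\,dt=-\tfrac12\lambda\beta g_0p_0T+o(T).
\end{align}

Finally we separate variables. Put $G(r)=g(x(s)+re_n)$. By (\ref{line}) and Assumption~2, $g(x(t))/G(v(t))=1+O(T)$ and $1/G(v(t))=1/g_0+O(T^{1/2})$. Dividing $\dot v=gu+\Psi$ by $G(v)$ and integrating, we find
\begin{align*}
\int_0^{v(s+T)}\frac{dr}{G(r)}=\int_s^{s+T}u\,dt+\frac{T\theta}{g_0}+O(T^{3/2}).
\end{align*}
By the mean value theorem, the left side equals $v(s+T)/G_*$ with $G_*=g_0+O(T^{1/2})$. By (\ref{meanu}), the right side is $O(T)$. Multiplying by $G_*$ and substituting (\ref{meanu}) gives (\ref{stepn}). \hfill$\blacksquare$

\medskip\noindent
\textbf{Remark 2.} The individual tools are classical. Integration by parts underlies Lie bracket averaging \cite{KJ,Durr}, and division by the gain was used for rapidly varying scalar inputs by Wong and Zakai \cite{WZ}. Below, the quadratic function in part i) is that of \cite{Lu}. In part iii), the gain selection is that of \cite{KB,Lu}, and taking the largest coordinate is a standard device for positive systems \cite{Rantzer}. \hfill$\blacksquare$

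\medskip
To state the main theorem, define
\begin{gather}
a=\min_{1\le i\le n}c_i-1,\qquad \delta=\frac1{\sqrt{\kappa_na}},\qquad \gamma=\frac{\lambda\beta\xi_1}{2}\nonumber\\
b=\frac1{\gamma(\kappa_n+2\sqrt{\kappa_nc_n})},\qquad D=\frac{b}{c_1\cdots c_{n-1}} .\label{D}
\end{gather}

\noindent
\textbf{Theorem 1.} Let Assumptions 1, 2 and (\ref{q}) hold, and let
\begin{align}\label{gains}
c_1,\dots,c_n>1,\qquad \kappa_n>0,\qquad \lambda\beta\ge1/\xi_1 .
\end{align}
For each $R>0$ there are $\underline\omega$ and a function $\Delta$, with $\Delta(1/\omega)\to0$ as $\omega\to\infty$, with the following properties. For $\omega>\underline\omega$, every solution of (\ref{sys}), (\ref{u}) with $|h(t_0)|\le R$ exists for all $t\ge t_0$, the signals $x$ and $u$ are bounded, and:
\begin{itemize}
\item[\textbf{i)}] For all $t\ge t_0$,
\begin{align}\label{ball}
|h(t)|^2\le\delta^2+e^{-a(t-t_0)}\big[|h(t_0)|^2-\delta^2\big]_++\Delta(1/\omega).
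\end{align}
Consequently, $h=0$ is SPUUB with bound $\delta$.
\item[\textbf{ii)}] The tracking error $h_1=x_1-y_r$ satisfies
\begin{align*}
\limsup_{t\to\infty}|h_1(t)|\le\delta+\Delta(1/\omega).
\end{align*}
\item[\textbf{iii)}] Let $t_0=0$, $h_1(0)<0$ and $c_i>\max\{\underline c_i,1\}$ for $i<n$, where
\begin{align}\label{cbar}
\underline c_i=-\frac{x_{i+1}+\psi_i-\dot\alpha_{i-1}-y_r^{(i)}}{h_i}\bigg|_{t=0} .
\end{align}
Then
\begin{align}\label{over}
h_1(t)\le D+\Delta(1/\omega),\quad\forall t\ge0 .
\end{align}
\end{itemize}
The bounds in ii) and iii) become arbitrarily small when first $\kappa_n$ and then $\omega$ are taken large.

\smallskip\noindent
\textbf{Proof.} We apply Lemma~1 with radius $R'=\max\{R,\delta\}+1$ at the times $t_k=t_0+kT$. The functions $q$ and $\eta_2$ are evaluated at $|h|$. By Assumption~2 and (\ref{gains}),
\begin{align}\label{mu}
\mu\ge\gamma\eta_2\ge\tfrac12(c_n+\kappa_nq^2).
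\end{align}

\textbf{i)} Suppose that $|h|\le R'$ at a sampling time. We use (\ref{stepi}), (\ref{stepn}) and (\ref{mu}), together with $2h_ih_{i+1}\le h_i^2+h_{i+1}^2$ and $2q|h_n|\le\kappa_nq^2h_n^2+1/\kappa_n$:
\begin{align*}
&(|h^+|^2-|h|^2)/T\\
&\quad=2\sum_{i<n}(h_ih_{i+1}-c_ih_i^2)-2\mu h_n^2+2\theta h_n+o(1)\\
&\quad\le-2\sum_{i<n}(c_i-1)h_i^2-(c_n-1)h_n^2+\frac1{\kappa_n}+o(1)\\
&\quad\le-a(|h|^2-\delta^2)+o(1).
\end{align*}
Thus (\ref{geo}) applies to $E_k=|h(t_k)|^2-\delta^2$, with $\nu=a$ and an $\varepsilon=o(1)$ independent of $k$. If the earlier samples lie in the ball of radius $R'$, it gives
\begin{align*}
|h(t_k)|^2\le\delta^2+e^{-akT}[E_0]_++\varepsilon/a .
\end{align*}
The right side is at most $\max\{R,\delta\}^2+\varepsilon/a$, which is less than $R'^2$ once $\varepsilon<a$. By induction, the solution exists for all $t\ge t_0$ and the estimate holds for every $k$. Within a period, $h(t)$ and $e^{-a(t-t_0)}$ change by $o(1)$. This proves (\ref{ball}), and hence that $x$ and $u$ are bounded.

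Definition~1 now follows from (\ref{ball}) with $R=r_1$. For stability take $\delta<r_1<r_2$. For boundedness take $r_2>\max\{r_1,\delta\}$. For attractivity take $t_f$ with $\delta^2+e^{-at_f}r_1^2<r_2^2$.

\textbf{ii)} Let $t\to\infty$ in (\ref{ball}), take square roots and enlarge $\Delta$.

\textbf{iii)} Since $c_n+\kappa_nq^2\ge2\sqrt{\kappa_nc_n}\,q$, we have $\mu\ge\gamma\eta_2\ge q/b$. Hence $\theta\le\mu b+o(1)$. Put $b_i=b/(c_i\cdots c_{n-1})$, so that $b_1=D$, $b_n=b$ and $c_ib_i=b_{i+1}$. By (\ref{stepi}) and (\ref{stepn}), the differences $z_i=h_i-b_i$ satisfy, at every sampling time,
\begin{align}
z_i^+&\le(1-c_iT)z_i+Tz_{i+1}+o(T),\quad i<n\nonumber\\
z_n^+&\le(1-\mu T)z_n+o(T).\label{z}
\end{align}
As $\mu=O(1)$, all coefficients are nonnegative for small $T$. In each row they sum to at most $1-aT/2$, because $c_i-1\ge a$ and $\mu\ge c_n/2$. Therefore $M=\max\{0,z_1,\dots,z_n\}$ satisfies $M^+\le(1-aT/2)M+o(T)$, and (\ref{geo}) gives
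\begin{align}\label{M}
z_1(t_k)\le M(t_k)\le e^{-akT/2}M(0)+o(1),\quad\forall k\ge0 .
\end{align}
The numerator in (\ref{cbar}) is $\dot h_i=-c_ih_i+h_{i+1}$, so
\begin{align}\label{init}
h_{i+1}(0)=(c_i-\underline c_i)h_i(0).
\end{align}
By induction every $h_i(0)$ is negative, and $M(0)=0$. Thus $h_1(t_k)\le D+o(1)$ for all $k$. Since $h_1$ changes by $o(1)$ within a period, (\ref{over}) follows after enlarging $\Delta$. \hfill$\blacksquare$

\medskip
Parts i) and ii) contain the corresponding assertions of \cite[Theorem~1]{Lu}, with the limit in ii) read as an upper limit. Part iii) is stated in \cite{Lu} with $D_0=1/(\kappa_nc_1\cdots c_n)$ in place of $D$. The next result shows that no constant below $D$ is possible.

\medskip\noindent
\textbf{Theorem 2.} Fix $n$, $\xi_1>0$, gains satisfying (\ref{gains}), and $D'<D$. There are a plant with affine $\psi_i$ and constant $g$, a reference, a bound (\ref{q}) and an initial state that meet all hypotheses of Theorem~1\,iii), and for which
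\begin{align*}
\liminf_{t\to\infty}h_1(t)>D'
\end{align*}
for all sufficiently large $\omega$.

\smallskip\noindent
\textbf{Proof.} Take $y_r=0$, $g=\sqrt{\xi_1}$ and $\psi_i=0$ for $i<n$. Then $h$ is an invertible linear function of $x$, and $\dot\alpha_{n-1}$ is linear in $x$. Take $\sigma_1=\sqrt{c_n/\kappa_n}$ and $\psi_n=\sigma_1+\dot\alpha_{n-1}$. Then $\Psi\equiv\sigma_1$, so (\ref{q}) holds with $\eta_1(r)=\tau r$ for any $\tau>0$. Put
\begin{align*}
b'=\frac{\sigma_1}{\gamma\eta_2(2\delta)},\qquad b_i'=\frac{b'}{c_i\cdots c_{n-1}} .
\end{align*}
As $\tau\to0$, we have $\eta_2(2\delta)\to\sigma_1(\kappa_n+2\sqrt{\kappa_nc_n})$, and so $b_1'\to D$. Fix $\tau$ with $b_1'>D'$.

Start from any state with $|h(0)|\le\delta$ and all $h_i(0)<0$. By (\ref{init}), $c_i>\underline c_i$ for $i<n$. For large $\omega$, (\ref{ball}) gives $|h(t)|\le2\delta$ for all $t\ge0$. Hence $\mu\le\gamma\eta_2(2\delta)$ and $\theta=\sigma_1\ge\mu b'$. It follows that $z_i=b_i'-h_i$ satisfies (\ref{z}), and therefore (\ref{M}). Letting $k\to\infty$ gives $\liminf_{t\to\infty}h_1(t)\ge b_1'-o(1)$, which exceeds $D'$ for large $\omega$. \hfill$\blacksquare$

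\medskip\noindent
\textbf{Remark 3.} By Theorems 1 and 2, the bound $D_0+\Delta(1/\omega)$ of \cite{Lu} holds for all plants and all choices of (\ref{q}) if and only if $D\le D_0$, that is,
\begin{align}\label{iff}
\lambda\beta\xi_1\ge\frac{2c_n}{1+2\sqrt{c_n/\kappa_n}} .
\end{align}
The choice $\lambda\beta\ge2c_n/\xi_1$ ensures (\ref{iff}), but (\ref{gains}) alone does not. The discrepancy has two sources. First, the induction in \cite[(35)--(37)]{Lu} produces the factors $1/c_1,\dots,1/c_{n-1}$ but not $1/c_n$. Second, the averaged equation \cite[(28)]{Lu} lacks the factor $\frac12$ in (\ref{meanu}). \hfill$\blacksquare$

\medskip
The inequalities (\ref{z}) also handle initial errors of any sign. This gives a corrected form of \cite[Theorem~2]{Lu}, with the same transient term as there when $\lambda\beta\ge2/\xi_1$.

\medskip\noindent
\textbf{Corollary 1.} Let Assumptions 1, 2, (\ref{q}) and (\ref{gains}) hold, with $c_1>\dots>c_n$. Put $\hat c_i=c_i$ for $i<n$ and $\hat c_n=\min\{\gamma,1\}c_n$. Then, for $|h(0)|\le R$ and large $\omega$,
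\begin{align*}
h_1(t)\le D+\sum_{i=1}^n\frac{|h_i(0)|e^{-\hat c_it}}{\prod_{l=1}^{i-1}(\hat c_l-\hat c_i)}+o(1),\quad\forall t\ge0 .
\end{align*}

\noindent
\textbf{Proof.} The nonnegative functions
\begin{align*}
w_j(t)=\sum_{i=j}^n\frac{|h_i(0)|e^{-\hat c_it}}{\prod_{l=j}^{i-1}(\hat c_l-\hat c_i)}
\end{align*}
satisfy $w_j(0)\ge|h_j(0)|$. For $j<n$ they obey $\dot w_j=-c_jw_j+w_{j+1}$, so $w_j^+=(1-c_jT)w_j+Tw_{j+1}+O(T^2)$. Since $\mu\ge\gamma c_n\ge\hat c_n$, we also have $w_n^+\ge(1-\mu T)w_n$. Hence $z_j=h_j-b_j-w_j$ satisfies (\ref{z}) with $M(0)=0$. The claim follows from (\ref{M}), because $z_1$ changes by $o(1)$ within a period. \hfill$\blacksquare$

\section{Illustrative Examples}
We evaluate the bounds on two second-order plants. The first is an explicit counterexample to the constant $D_0$:
\begin{align*}
\dot x_1=x_2,\qquad \dot x_2=u+1-2x_2,\qquad y_r=0 .
\end{align*}
Take $\xi_1=\lambda=\beta=1$, $c_1=2$ and $c_2=\kappa_2=10$. Then $h_2=x_2+2x_1$ and $\Psi\equiv1$, so we may use $\sigma_1=1$ and $\eta_1(r)=r/10$. For $x(0)=[-0.1,0]^T$ we have $\underline c_1=0$ and $|h(0)|^2=0.05<\delta^2=0.1$. This is the setting of the proof of Theorem~2, with $\eta_2(2\delta)<\eta_2(1)=33.1$ and thus $b_1'>1/33.1$. For all large $\omega$,
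\begin{align*}
0.03<\liminf_{t\to\infty}x_1(t)\le\sup_{t\ge0}x_1(t)\le\tfrac1{30}+o(1).
\end{align*}
The output eventually stays above six times $D_0=0.005$.

The second plant is the one simulated in \cite{Lu}:
\begin{align*}
\dot x_1=x_2,\qquad \dot x_2=(0.2\sin x_2+1.2)u+x_1^2 .
\end{align*}
There $y_r=-\sin(0.4t)$, $x(0)=[-0.5,0]^T$, $c_1=2$, $c_2=1.5$, $\kappa_2=1.1$ and $\lambda\beta=3.2$. We have $\xi_1=1$ and $\underline c_1=0.8$, and (\ref{iff}) holds. In this case the constant $D_0\approx0.303$ is valid, and Theorem~1 improves it to $D\approx0.085$. Both values concern the high-frequency limit.

\section{Conclusion}
For a locally Lipschitz control gain bounded away from zero, the ES nonovershooting controller of \cite{Lu} was analyzed through its effect over a single dither period. One scalar recursion, applied to the squared error norm and to the largest shifted error coordinate, gave practical stability and an overshoot bound valid for all time. The same recursion showed that this bound is sharp in the high-frequency limit. As in \cite{Lu}, the required frequency depends on the set of initial errors and was not computed explicitly.

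\begin{thebibliography}{99}

\bibitem{KB}
M.~Krsti\'c and M.~Bement, ``Nonovershooting control of strict-feedback nonlinear systems,'' {\em IEEE Transactions on Automatic Control}, vol.~51, no.~12, pp.~1938--1943, 2006.

\bibitem{Nussbaum}
R.~D.~Nussbaum, ``Some remarks on a conjecture in parameter adaptive control,'' {\em Systems \& Control Letters}, vol.~3, no.~5, pp.~243--246, 1983.

\bibitem{SK}
A.~Scheinker and M.~Krsti\'c, ``Minimum-seeking for CLFs: Universal semiglobally stabilizing feedback under unknown control directions,'' {\em IEEE Transactions on Automatic Control}, vol.~58, no.~5, pp.~1107--1122, 2013.

\bibitem{Lu}
K.~Lu, Z.~Lyu, Y.~Mo, Y.~Hong, and H.~Yu, ``Extremum seeking nonovershooting control of strict-feedback systems under unknown control direction,'' {\em arXiv preprint arXiv:2601.09998}, 2026.

\bibitem{Gurvits}
L.~Gurvits, ``Averaging approach to nonholonomic motion planning,'' in {\em Proceedings of the IEEE International Conference on Robotics and Automation}, 1992.

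\bibitem{MA}
L.~Moreau and D.~Aeyels, ``Practical stability and stabilization,'' {\em IEEE Transactions on Automatic Control}, vol.~45, no.~8, pp.~1554--1558, 2000.

\bibitem{MMF}
F.~Mazenc, M.~Malisoff, and E.~Fridman, ``Extremum seeking for linear time-varying systems with unknown control directions,'' {\em arXiv preprint arXiv:2408.13344}, 2024.

\bibitem{GZE}
V.~Grushkovskaya, A.~Zuyev, and C.~Ebenbauer, ``On a class of generating vector fields for the extremum seeking problem: Lie bracket approximation and stability properties,'' {\em Automatica}, vol.~94, pp.~151--160, 2018.

\bibitem{SK2}
A.~Scheinker and M.~Krsti\'c, ``Extremum seeking with bounded update rates,'' {\em Systems \& Control Letters}, vol.~63, pp.~25--31, 2014.

\bibitem{KJ}
J.~Kurzweil and J.~Jarn\'ik, ``Limit processes in ordinary differential equations,'' {\em Zeitschrift f\"ur angewandte Mathematik und Physik}, vol.~38, pp.~241--256, 1987.

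\bibitem{Durr}
H.-B.~D\"urr, M.~S.~Stankovi\'c, C.~Ebenbauer, and K.~H.~Johansson, ``Lie bracket approximation of extremum seeking systems,'' {\em Automatica}, vol.~49, no.~6, pp.~1538--1552, 2013.

\bibitem{WZ}
E.~Wong and M.~Zakai, ``On the convergence of ordinary integrals to stochastic integrals,'' {\em The Annals of Mathematical Statistics}, vol.~36, no.~5, pp.~1560--1564, 1965.

\bibitem{Rantzer}
A.~Rantzer, ``Scalable control of positive systems,'' {\em European Journal of Control}, vol.~24, pp.~72--80, 2015.

\end{thebibliography}

\end{document}
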